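# The Minimax Separation Distance for Global Testing in High-Dimensional Logistic Regression: From Sparse to Dense Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests of $\beta=0$ in logistic regression against $k$-sparse alternatives separated from zero in the $\ell_\infty$ norm, when the design covariance is unknown. Ma, Cai and Li (2021) obtained the minimax rate $\sqrt{\log p/n}$ for $k=o(\sqrt n/\log^3p)$, assuming a sparse precision matrix and a bound on $\|\beta\|_2$. We remove both assumptions and determine the rate, up to constant factors, whenever $k\le n^{1-\zeta}$, $p\ge n^{1+\zeta}$ and $k\log p=o(n)$, for any fixed $\zeta>0$. The rate $\sqrt{\log p/n}$ holds exactly when $k=O(\sqrt{n/\log p})$, and below this threshold we find the sharp constant. For $k\ge\sqrt p$ the rate is $p^{1/4}\sqrt{k\log\log p}/n$. A single test attains all these bounds without knowing $k$, and its level is valid in finite samples for every design.

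*KEY WORDS:* Cavity method; Dense regime; Global testing; Minimax lower bound; Unknown covariance.

## 1. INTRODUCTION

A first question in a regression analysis with a binary outcome is whether any covariate matters. When the covariates outnumber the observations, the difficulty of this question depends on how many coefficients may be nonzero and on what is known about the correlations among the covariates.

We observe i.i.d. pairs $(X_i,y_i)\in\mathbb R^p\times\{-1,1\}$, $i=1,\dots,n$, from the logistic model, which with this coding reads
$$\mathbb E[y_i\mid X_i]=\tanh(X_i^\top\beta/2).\tag{1.1}$$
The covariance matrix $\Sigma$ of $X_i$ is unknown. Its eigenvalues lie in $[M^{-1},M]$ for a fixed $M>1$.

### 1.1 Global Hypothesis Testing

Consider testing $H_0:\beta=0$ against $\|\beta\|_0\le k$, $\|\beta\|_\infty\ge\rho$. Let $\rho^*$ be the smallest $\rho$ at which prescribed error probabilities can be achieved under a Gaussian design. Ma, Cai and Li (2021) showed that a maximum of debiased Lasso statistics is rate optimal, with $\rho^*\asymp\sqrt{\log p/n}$. Their result requires $k=o(\sqrt n/\log^3p)$, a sparse $\Sigma^{-1}$ and $\|\beta\|_2\lesssim\log\log p/\sqrt{\log n}$. They left open the dense regime, in which $k$ exceeds $\sqrt p$.

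This paper makes three contributions.

1. For $k\le n^{1-\zeta}$, $p\ge n^{1+\zeta}$ and $k\log p=o(n)$, we prove
$$\rho^*\asymp\sqrt{\frac{\log p}{n}}+\frac kn\sqrt{\log\Big(1+\frac{\sqrt p}{k}\Big)\,\log\Big(\log p+\frac{\sqrt p}{k}\Big)}.\tag{1.2}$$
For $k=o(\sqrt{n/\log p})$ we prove $\rho^*=(1+o(1))\sqrt{8M\log p/n}$.
2. We construct a test that attains these bounds adaptively in $k$ for sub-Gaussian designs. It needs no sparsity of $\Sigma^{-1}$ and no bound on $\|\beta\|_2$.
3. We develop a lower bound for the dense regime. It hides one large coefficient behind a chain of latent factors in the design, and shows that posterior information decays by a power of $n$ at each link of the chain.

### 1.2 Other Related Work

Most work on signal detection uses $\ell_2$ separation or requires all nonzero coefficients to be large. See Ingster, Tsybakov and Verzelen (2010) and Carpentier et al. (2022) for linear models, and Mukherjee, Pillai and Lin (2015) for binary regression with sparse designs. Hung (2026) obtains $\ell_2$ rates up to logarithmic factors for generalized linear models with unknown covariance under privacy constraints. Das, Das and Dutta (2026) obtain the rate $\sqrt{\log p/n}$ for a two-sample test based on logistic regression, under beta-min and irrepresentable conditions.

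A term $k\log p/n$ is known to arise in inference on a single coefficient. See Ren et al. (2015) and Cai and Guo (2017), Cai, Guo and Ma (2023) for binary outcomes, and Xie and Huang (2026) for general linear functionals. Those lower bounds assume $k\lesssim p^\gamma$ with $\gamma<1/2$. Theorem 1(ii) below adapts the construction of Ren et al. and Cai and Guo to the global null.

Our lower bound for the dense regime borrows three ideas. The first is that an unknown covariance can mask a regression signal by cancelling low-order moments (Verzelen and Gassiat, 2018; Kong and Valiant, 2018). The second is Maurey's random sparsification of a vector. The third is the cavity method for posterior overlaps, used for spiked matrices by El Alaoui and Jordan (2018), among others.

### 1.3 Organization of the Paper and Notations

Section 2 describes the test and states the results. Section 3 discusses their limits. Section 4 proves the theorems, and Section 5 proves the technical lemmas.

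We write $\|\cdot\|$ for the Euclidean and operator norms, and $|x|_{(s)}$ for the $s$-th largest absolute entry of $x$. The matrix $P_S$ projects onto the coordinates in $S$, and $x_S=P_Sx$. The density of $\mathcal N(0,\Sigma)$ is $\phi_\Sigma$, with $\phi=\phi_I$, and $\Sigma^{-1}=(\omega_{ij})$. Constants $c,C$ may change from line to line and do not depend on $n,p,k$. Throughout, $n\ge4$, $p\ge3$, and
$$\psi=k\log(1+\sqrt p/k),\qquad \Lambda=\log(\log p+\sqrt p/k).$$
The second term of (1.2) is $\sqrt{k\psi\Lambda}/n$. We often use
$$\min(k,\sqrt p)\log2\le\psi\le\min(\sqrt p,\,k\Lambda),\qquad\Lambda\le\log p.$$

## 2. GLOBAL HYPOTHESIS TESTING

### 2.1 Construction of the Test

The test has three parts. The first is a maximum of decorrelated scores. The other two reject when $\beta$ is such that these scores could be badly biased. Let $n_1=\lfloor n/(3\log p)\rfloor$ and $n_0=n-2n_1$. Split the observations into sets $I_0,I_1,I_2$ of sizes $n_0,n_1,n_1$.

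**The maximum test.** For $u\in\mathbb R^{I_0}$ put $r_j(u)=n_0^{-1}\sum_{i\in I_0}u_iX_i-e_j$. Define
$$u_j=\arg\min\Big\{\|u\|:\ \sum_{l=1}^p\exp\big(n_0\,r_{jl}(u)^2/A\big)\le p\log p\Big\},\tag{2.1}$$
where $A=A(M)$ is the constant in (4.6). This is a variant of the score constructions of Zhang and Zhang (2014) and Javanmard and Montanari (2014). Its constraint controls every order statistic of $r_j=r_j(u_j)$:
$$|r_j|_{(s)}^2\le A\,n_0^{-1}\log\{(p\log p)/s\},\qquad 1\le s\le p.\tag{2.2}$$
Discard any $j$ for which (2.1) is infeasible or $u_j=0$. Let $W_j=\sum_{i\in I_0}u_{ji}y_i/\|u_j\|$. The test $\Phi_1$ rejects if $\max_j|W_j|>\sqrt{2\log(6p/\alpha)}$.

**The screened quadratic test.** For a matrix $B$ and a set $I$ of observations, define a self-normalized version of the statistic of Chen and Qin (2010):
$$Q(B,I)=\frac{\sum_{i\ne i'\in I}y_iy_{i'}\langle BX_i,BX_{i'}\rangle}{\{2\sum_{i\ne i'\in I}\langle BX_i,BX_{i'}\rangle^2\}^{1/2}},\qquad 0/0=0.$$
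Let $\hat\theta$ be the average of $y_iX_i$ over the first $\lfloor n/2\rfloor$ observations, and let $I'$ contain the others. For integers $0\le t\le\log_2p$, let $S_t$ index the $s_t=\lceil p2^{-t}\rceil$ largest entries of $|\hat\theta|$. The test $\Phi_2$ rejects if $Q(P_{S_t},I')>e\{t+\log(9/\alpha)\}$ for some $t$.

**The localized quadratic test.** Let $\bar k=\lfloor n/\log^4p\rfloor$. Write $\|B\|_{\rm sp}$ for the maximum of $u^\top Bu'$ over $\bar k$-sparse unit vectors $u,u'$. Take $t_*=\lceil M^2\log\log p\rceil$ disjoint blocks of size $\lfloor n_1/t_*\rfloor$ from $I_1$, with sample second moment matrices $\hat\Sigma_t$. With $\varrho=1-M^{-2}$ and $B_0=I$, run the projected Richardson iteration
$$B_t\in\arg\min_{\|B\|\le\varrho^t}\big\|B-B_{t-1}(I-\hat\Sigma_t/M)\big\|_{\rm sp},\qquad\hat\Omega=\frac1M\sum_{t=0}^{t_*-1}B_t.$$
Let $S_{j,s}$ index the $s$ largest entries of $|r_j|$. The test $\Phi_3$ rejects if $Q(P_{S_{j,s}}\hat\Omega,I_2)>e\log(3p^2/\alpha)$ for some $j,s\le p$. If $\bar k=0$ or the blocks are empty, set $\Phi_3=0$.

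Our test is $\Phi_\alpha=\max(\Phi_1,\Phi_2,\Phi_3)$.

### 2.2 Level Under the Null Hypothesis

**Proposition 1.** *For every $n$, $p$ and every design, $P(\Phi_\alpha=1\mid X_1,\dots,X_n)\le\alpha$ under $H_0$.*

### 2.3 Minimax Separation Distance and Optimality

The parameter space is
$$\Theta(k)=\{(\beta,\Sigma):\|\beta\|_0\le k,\ M^{-1}\le\lambda_{\min}(\Sigma)\le\lambda_{\max}(\Sigma)\le M\}.$$
The space of Ma, Cai and Li is the subset $\Theta_{\rm sp}(k)$ on which
$$\max_i\sum_j\min\big(|\omega_{ij}|\sqrt{n/\log p},\,1\big)\le k.$$
We use the following conditions.

**(A1).** $X_i\sim\mathcal N(0,\Sigma)$.

**(A2).** $X_i$ has mean zero and covariance $\Sigma$, and $\mathbb E\exp(u^\top X_i)\le\exp(M\|u\|^2/2)$ for all $u$.

**(A3).** $n,p\to\infty$, $k\log p=o(n)$, and $1\le k\le\min(p,n^{1-\zeta})$ for a fixed $\zeta\in(0,1)$.

On $\Theta(k)$, condition (A1) implies (A2). Fix $\alpha,\delta>0$ with $\alpha+\delta<1$. Under (A1), let $\rho^*(\Theta)$ be the infimum of those $\rho$ for which some test has level $\alpha$ at every $(0,\Sigma)\in\Theta$ and power at least $1-\delta$ at every $(\beta,\Sigma)\in\Theta$ with $\|\beta\|_\infty\ge\rho$. This quantity is monotone in $\Theta$.

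**Theorem 1.** *Assume (A1) and (A3), and fix $\varepsilon\in(0,1)$. There is $c>0$ such that, for large $n$:*

*(i) $\rho^*(\Theta_{\rm sp}(k))\ge(1-\varepsilon)\sqrt{8M\log p/n}$;*

*(ii) if $k\le\sqrt p$, then $\rho^*(\Theta_{\rm sp}(k))\ge c\,\psi/n$;*

*(iii) if $k\ge\sqrt p/\log p$ and $p\ge n^{1+\zeta}$, then $\rho^*(\Theta(k))\ge c\sqrt{k\psi\log\log p}/n$.*

**Theorem 2.** *Assume (A2) and (A3), and fix $\varepsilon>0$. There is $C=C(M,\alpha,\delta)$ such that, for large $n$, the test $\Phi_\alpha$ has power at least $1-\delta$ at every $(\beta,\Sigma)\in\Theta(k)$ satisfying*
$$|\beta_j|\ge(1+\varepsilon)\sqrt{\frac{8\,\omega_{jj}\log p}{n}}+C\,\frac{\sqrt{k\psi\Lambda}}{n}\quad\text{for some }j.\tag{2.3}$$

Together these give the main result.

**Theorem 3.** *Assume (A1) and (A3).*

*(i) If $p\ge n^{1+\zeta}$ or $k\le\sqrt p/\log p$, then $\rho^*(\Theta(k))$ has the order (1.2). In the second case, so does $\rho^*(\Theta_{\rm sp}(k))$.*

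*(ii) If $k=o(\sqrt{n/\log p})$, both distances equal $(1+o(1))\sqrt{8M\log p/n}$.*

*(iii) If $p\ge n^{1+\zeta}$, each distance is $O(\sqrt{\log p/n})$ if and only if $k=O(\sqrt{n/\log p})$.*

Under (A3) and $p\ge n^{1+\zeta}$, there are thus four regimes.

| Sparsity | $\rho^*(\Theta(k))$ |
|---|---|
| $k=o(\sqrt{n/\log p})$ | $(1+o(1))\sqrt{8M\log p/n}$ |
| $\sqrt{n/\log p}\lesssim k\le\sqrt p/\log p$ | $\asymp k\log(p/k^2)/n$ |
| $\sqrt p/\log p\le k\le\sqrt p$ | $\asymp k\sqrt{\log(ep/k^2)\log\log p}\,/n$ |
| $k\ge\sqrt p$ | $\asymp p^{1/4}\sqrt{k\log\log p}\,/n$ |

Sparsity beyond the sample size can be treated as well.

**Corollary 1.** *Assume (A1) and $n\le k\le p$. If $n^{1+\zeta}\le p\le n^{2-\zeta}$, then $\rho^*(\Theta(k))=p^{1/4}n^{-1/2+o(1)}$. If $p/n^2\to\infty$, then $\rho^*(\Theta(k))=\infty$ for large $n$.*

### 2.4 Comparison with Existing Works

Under the Gaussian design, Theorem 3(ii) replaces the unspecified constants in Theorems 2 and 3 of Ma, Cai and Li (2021) by $\sqrt{8M}$. It does so over a wider range of $k$ and without their conditions on $\Sigma^{-1}$ and $\|\beta\|_2$. Theorem 3(iii) identifies where their rate ceases to hold, even on $\Theta_{\rm sp}(k)$. Their test is calibrated by a Gumbel limit, which needs $\log p=O(n^r)$ with $r<1/5$. Ours is calibrated by Proposition 1, which may be conservative but needs no growth condition.

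The dense rate is not the $\ell_2$ detection rate $p^{1/4}/\sqrt n$, nor the rate $k\log p/n$ known for one coefficient in the sparse regime. It is smaller than both by a power of $n$ when $p^{1/2+\zeta}\le k\le n^{1-\zeta}$.

Its form has an informal explanation. A signal that escapes $\Phi_2$ has norm $O(p^{1/4}/\sqrt n)$. If it is supported where $|r_{jl}|\approx t/\sqrt n$, it can mask a coefficient $\beta_j$ of order $t\,p^{1/4}\sqrt k/n$. Only about $pe^{-ct^2}$ coordinates are of this kind, so a quadratic test restricted to them is more sensitive. Searching over the unknown $j$ costs a power of $\log p$. The gain and the cost balance at $t^2\asymp\log\log p$.

## 3. DISCUSSION

The tests $\Phi_1$ and $\Phi_2$ require only convex programs and explicit sums. The proof of Theorem 2 shows that together they attain (2.3) with $\Lambda$ replaced by $\log p$. They therefore achieve the sharp constant, and the optimal rate whenever $k\le p^\gamma$ with $\gamma<1/2$. The test $\Phi_3$ involves a search over supports, and we do not know whether its logarithmic gain can be obtained in polynomial time.

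Theorem 1(iii) uses precision matrices with some non-sparse rows, so the rate over $\Theta_{\rm sp}(k)$ for $k\gg\sqrt p$ remains open. We have also not found the exact order in the dense regime when $p\le n^{1+o(1)}$, or when $k\ge n^{1-o(1)}$.

## 4. PROOFS OF THE MAIN THEOREMS

**Proof of Proposition 1.** Under $H_0$ and given the design, the $y_i$ are independent symmetric signs. Hoeffding's inequality bounds the level of $\Phi_1$ by $\alpha/3$.

For each statistic $Q(B,I)$, condition also on the outcomes outside $I$. Then $B$ is fixed, and $Q$ is a Rademacher polynomial of degree two with second moment at most one. The hypercontractive inequality $\|Q\|_{L^q}\le(q-1)\|Q\|_{L^2}$ for $q\ge2$ (Bonami, 1970) gives $P(Q>eq)\le e^{-q}$. Union bounds show that $\Phi_2$ and $\Phi_3$ each have level at most $\alpha/3$. ∎

**Proof of Theorem 1.** We use Le Cam's method. Suppose two priors give probability $1-o(1)$ to the null and to the alternatives with $\|\beta\|_\infty\ge\rho$, respectively. If the total variation distance between the resulting mixtures has limit superior below $1-\alpha-\delta$, then $\rho^*\ge\rho$ for large $n$.

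Two standard facts are needed. Let $\Sigma=I+\Delta$ and $\Sigma'=I+\Delta'$ with $\|\Delta\|,\|\Delta'\|\le1/2$. Multiplying densities gives
$$\frac{\phi_\Sigma\phi_{\Sigma'}}{\phi}=\frac{\phi_\Gamma}{\det(I-\Delta'\Delta)^{1/2}},\qquad\Gamma=(\Sigma^{-1}+\Sigma'^{-1}-I)^{-1}=\Sigma(I-\Delta'\Delta)^{-1}\Sigma'\preceq3I.\tag{4.1}$$
Next, let $H$ be the size of the intersection of two independent uniform $s$-subsets of a set of size $d$. Comparison with the binomial law (Hoeffding, 1963, Theorem 4) gives
$$\mathbb Ee^{tH}\le\exp\{s^2(e^t-1)/d\}.\tag{4.2}$$

*Part (i).* Take $\Sigma=I/M$ and $\beta=\rho e_j$, with $j$ uniform and $\rho=(1-\varepsilon)\sqrt{8M\log p/n}$. The likelihood ratios $\mathcal R_j=\prod_i\{1+\tanh(\rho y_iX_{ij}/2)\}$ are i.i.d. under the null.

We have $\log(1+\tanh x)=x-\log\cosh x$, which is at most $2|x|$ in absolute value. Differentiation shows that $x\tanh x-\log\cosh x\le x^2/2$. Hence, under the $j$-th alternative, $\log\mathcal R_j$ has mean at most $(1-\varepsilon)^2\log p$ and variance at most $8\log p$. Under that alternative, $\mathcal R_j\le p^{1-\varepsilon}$ with probability tending to one.

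It follows that $p^{-1}\sum_j\mathcal R_j1\{\mathcal R_j\le p^{1-\varepsilon}\}$ has null mean $1-o(1)$ and null variance at most $p^{-\varepsilon}$. Thus $p^{-1}\sum_j\mathcal R_j\to1$ in $L^1$, which proves (i).

*Part (ii).* The case $k=1$ follows from (i), so let $k\ge2$. Let $v$ be the normalized indicator of a uniform $(k-1)$-subset of $\{2,\dots,p\}$. For $c_0\in(0,1)$ put
$$\lambda^2=\frac{c_0\psi}{6n},\qquad\Sigma=I+\lambda(e_1v^\top+ve_1^\top),\qquad\beta=\lambda v-\lambda^2e_1.$$
Since $\lambda\to0$ and $\Sigma^{-1}$ has at most $k$ nonzero entries per row, $(\beta,\Sigma)\in\Theta_{\rm sp}(k)$ for large $n$. Also $|\beta_1|=\lambda^2$ and $\Sigma\beta=\lambda(1-\lambda^2)v$. We compare with the null $(0,I)$.

For two independent draws let $x=\lambda^2\langle v,v'\rangle\ge0$. Then $\Delta'\Delta=xe_1e_1^\top+\lambda^2v'v^\top$. In (4.1) the determinant is $(1-x)^2$, and
$$\beta^\top\Gamma\beta'=(1-\lambda^2)^2x/(1-x)\in[0,x].$$
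For a centered Gaussian pair $(U,U')$ with fixed variances, $\mathbb E\tanh(U/2)\tanh(U'/2)$ vanishes at zero covariance. By Gaussian integration by parts, its derivative in the covariance is at most $1/4$. So for one observation, the null expectation of the product of the two likelihood ratios is at most $(1+x/4)/(1-x)\le e^{3x}$. By (4.2),
$$1+\chi^2\le\mathbb Ee^{3nx}\le\exp\Big[\frac{k^2}{p}\big\{(1+\sqrt p/k)^{c_0}-1\big\}\Big]\le e^{c_0}.$$
A small $c_0$ proves (ii).

*Part (iii).* The assumptions imply $n^{1+\zeta}\le p\le n^{2-\zeta}$ and $\psi\le n^{1-\zeta/2}$ for large $n$. We proceed in three steps.

**Step 1: Construction of the prior.** Set
$$L=\lceil1/\zeta\rceil+1,\qquad N=\lceil e^{\sqrt{\log p}}\rceil,\qquad\tau=\log\log p,\qquad m=n/\tau,$$
$$d=p-N,\qquad\pi=m/d,\qquad\kappa=k/(2Lm).$$
Then $N$ and $e^\tau$ are $n^{o(1)}$, while $\pi$ and $\kappa$ are at most $n^{-\zeta+o(1)}$.

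Let $\lambda=\min(1,M-1)/16$. Let $T$ be the tridiagonal matrix indexed by $0,\dots,L$ with diagonal entries $2\lambda$ and adjacent entries $\lambda$, so that $0\preceq T\preceq4\lambda I$. Put $a=(I+T)^{-1}e_L$. Then $\|a\|\le1$, and $a_0=(-\lambda)^L/\det(I+T)$ is a nonzero constant.

Call coordinates $1,\dots,N$ the *heads* and the other $d$ coordinates *ordinary*. Assign the ordinary coordinates independently to cells $(h,\ell)$, where $1\le h\le N$ and $1\le\ell\le L$. Each cell has probability $\pi$, and with the remaining probability a coordinate is unassigned. Give each ordinary coordinate an independent symmetric sign $s_j$ and an independent mark $b_j\sim\mathrm{Bernoulli}(\kappa)$. Define $v_0^h=\tilde v_0^h=e_h$ and, for $\ell\ge1$,
$$v_\ell^h=\frac1{\sqrt m}\sum_{j\in(h,\ell)}s_je_j,\qquad\tilde v_\ell^h=\frac1{\kappa\sqrt m}\sum_{j\in(h,\ell)}b_js_je_j.$$
Let $V^h$ and $\tilde V^h$ be the matrices with these $L+1$ columns. Head $h$ together with its cells forms *chain* $h$.

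Draw $J$ uniformly from $\{1,\dots,N\}$ and put
$$\Sigma_0=I+\sum_hV^hT(V^h)^\top,\qquad\gamma=\tilde V^Ja,\qquad w=(\tilde V^J-V^J)a,\qquad D=(V^J)^\top\tilde V^J.$$
The matrix $D$ is diagonal. Its diagonal entries have mean one and variance at most $2L/k$. Direct calculation gives
$$\Sigma_0\gamma=v_L^J+w+V^JT(D-I)a,\tag{4.3}$$
$$\gamma^\top\Sigma_0\gamma=a_0^2+\kappa^{-1}\sum_{\ell\ge1}a_\ell^2D_{\ell\ell}+a^\top DTDa.\tag{4.4}$$
Thus $\gamma_J=a_0$, whereas the leading part of $\Sigma_0\gamma$ is the far end of the chain plus centered noise. By binomial tail bounds, with probability tending to one,
$$\|\gamma\|_0\le k,\qquad\max_{h,\ell}\|v_\ell^h\|^2\le2,\qquad I\preceq\Sigma_0\preceq\tfrac{1+M}2I.\tag{4.5}$$

**Step 2: A Gaussian shift experiment.** Let $G^1,\dots,G^N$ be independent $n\times(L+1)$ matrices with i.i.d. $\mathcal N(0,T)$ rows. Let $Z$ be an independent $n\times p$ standard Gaussian matrix. For a vector $u$ that may depend on the variables of Step 1, let $\mathcal L(u)$ be the marginal law of
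$$\sum_hG^h(V^h)^\top+Z+e_nu^\top.$$
Given the variables of Step 1, this matrix has independent $\mathcal N(0,\Sigma_0)$ rows, except that its last row has mean $u$.

For $c_0\in(0,1)$ put $\mu_*^2=c_0\kappa\psi/(10L)$, and let $\bar v=\sum_hv_L^h$. The next two lemmas hold uniformly over $0\le\mu\le\mu_*$.

**Lemma 1.** *Both $\mathrm{TV}\{\mathcal L(\mu v_L^J+\mu w),\mathcal L(\mu\bar v+\mu w)\}$ and $\mathrm{TV}\{\mathcal L(\mu\bar v),\mathcal L(0)\}$ tend to zero.*

**Lemma 2.** *$\mathrm{TV}\{\mathcal L(\mu\bar v+\mu w),\mathcal L(\mu\bar v)\}\le Cc_0+o(1)$, where $C$ does not depend on $c_0$.*

After multiplication by $\mu$, the last term of (4.3) has squared norm $O_P(\mu_*^2/k)=O_P(\psi/m)=o_P(1)$. Since $\Sigma_0\succeq I$, deleting it costs $o(1)$ in total variation. The two lemmas therefore give
$$\sup_{0\le\mu\le\mu_*}\mathrm{TV}\{\mathcal L(\mu\Sigma_0\gamma),\mathcal L(0)\}\le Cc_0+o(1).$$

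**Step 3: Passage to logistic regression.** Let $\nu=\mu_*/(2\sqrt n)$. Draw $Y_i\sim\mathcal N(0,1)$ and then $X_i\sim\mathcal N(\nu Y_i\Sigma_0\gamma,\Sigma_0)$, independently over $i$. Given $Y$, multiply the design matrix on the left by an orthogonal matrix that sends $Y$ to $\|Y\|e_n$. The result has law $\mathcal L(\nu\|Y\|\Sigma_0\gamma)$. As $P(\|Y\|>2\sqrt n)\to0$, the mixture law of $(X,Y)$ is within $Cc_0+o(1)$ of the law obtained with $\nu=0$.

Now condition on the variables of Step 1, and put $r=\nu^2\gamma^\top\Sigma_0\gamma$. Then
$$X_i\sim\mathcal N(0,\Sigma),\quad\Sigma=\Sigma_0+\nu^2\Sigma_0\gamma\gamma^\top\Sigma_0,\qquad Y_i\mid X_i\sim\mathcal N\Big(\frac{\nu\gamma^\top X_i}{1+r},\frac1{1+r}\Big).$$
Let $\bar r$ be the deterministic value of $r$ obtained by setting $D=I$ in (4.4). We have $\bar r\le C\psi/n$ and
$$|r-\bar r|=O_P\{\psi/(n\sqrt k)\}=O_P(\sqrt k\log p/n)=o_P(n^{-1/2}).$$

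Fix an integer $q>4/\zeta$ and let $Z_0\sim\mathcal N(0,1)$. We claim that there are $c_1>0$ and an odd function $\varphi:\mathbb R\to[-1,1]$ with
$$|\mathbb E\varphi(u+Z_0)-\tanh(c_1u/2)|\le C|u|^q\quad\text{for all }u.$$
The $i$-th derivative of $\mathbb E\varphi(u+Z_0)$ is $\mathbb E[\varphi(u+Z_0)\mathrm{He}_i(Z_0)]$, where $\mathrm{He}_i$ is the $i$-th Hermite polynomial. These polynomials are linearly independent. So the linear map sending $\varphi\in L^\infty$ to the derivatives of orders $0,\dots,q-1$ at zero is onto $\mathbb R^q$, and the image of the unit ball contains a neighborhood of zero. For small $c_1$ we can thus match the derivatives of $\tanh(c_1u/2)$. Passing to the odd part of $\varphi$ preserves the match. The $q$-th derivatives are bounded, so Taylor's theorem proves the claim.

Generate conditionally independent signs $y_i$ with means $\varphi(\sqrt{1+\bar r}\,Y_i)$, using the same rule under both hypotheses. This cannot increase total variation. Under the law with $\nu=0$, the $y_i$ are symmetric and independent of $X$, which is the null model $(0,\Sigma_0)$. Under the other law, put
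$$\beta=c_1\nu\sqrt{1+\bar r}\,\gamma/(1+r).$$
Given $X_i$, the variable $\sqrt{1+\bar r}\,Y_i$ is normal with mean $X_i^\top\beta/c_1$ and variance $(1+\bar r)/(1+r)$. Replacing all these variances by one costs $O(\sqrt n|r-\bar r|)=o_P(1)$ in total variation. Replacing the resulting link by (1.1) then costs at most $Cn\|\beta\|^q=O_P(n^{1-q\zeta/4})=o_P(1)$.

The two mixtures of logistic models are therefore within $Cc_0+o(1)$ of each other. By (4.5) and $r=o_P(1)$, both priors lie in $\Theta(k)$ with probability tending to one. Finally,
$$|\beta_J|=(1+o_P(1))\,c_1|a_0|\nu,\qquad\nu^2=\frac{c_0\,k\psi\tau}{80L^2n^2}.$$
A small $c_0$ proves (iii). ∎

**Proof of Theorem 2.** Let $\theta=\mathbb E[y_1X_1]$. We use three lemmas, valid under (A2) for $(\beta,\Sigma)\in\Theta(k)$.

**Lemma 3.** *Let $B$ be a fixed matrix with $\|B\|\le M$ and rank at most $s$, where $s\ge1$. Let $q\ge2$ and $|I|\ge2$. If $|I|\,\|B\theta\|^2\ge C(M,\delta)\,q\sqrt s$, then $P\{Q(B,I)>eq\}\ge1-\delta/2$.*

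**Lemma 4.** *For any $k\le p$, if $\min(\|\beta\|,1)^2\ge C(M,\alpha,\delta)\,\psi/n$, then $P(\Phi_2=1)\ge1-\delta$.*

**Lemma 5.** *If $\log p\le4\log n$, then $\|\hat\Omega\|\le M$, and $\|\hat\Omega\Sigma-I\|_{\rm sp}\le C/\sqrt{\log p}$ with probability tending to one.*

Since $\psi/n\to0$, Lemma 4 lets us assume that $\|\beta\|^2\le C\psi/n$. Let $j$ satisfy (2.3).

**Step 1: Feasibility.** Consider $u_i^*=X_i^\top\Sigma^{-1}e_j$. Each $r_{jl}(u^*)$ is an average of centered sub-exponential variables. Bernstein's inequality gives a constant $A=A(M)$ such that
$$P(|r_{jl}(u^*)|\ge t)\le2\exp(-2n_0t^2/A),\qquad0\le t\le1.\tag{4.6}$$
Hence $P(\|r_j(u^*)\|_\infty>1)\to0$, and
$$\mathbb E\big[\exp(n_0r_{jl}(u^*)^2/A)\,1\{|r_{jl}(u^*)|\le1\}\big]\le3.$$
By Markov's inequality, $u^*$ is feasible in (2.1) with probability tending to one. On this event (2.2) holds, and $\|u_j\|^2\le\|u^*\|^2=n_0\omega_{jj}(1+o_P(1))$. The vector $u=0$ is infeasible for large $n$, because $\log p=o(n)$.

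**Step 2: The bias.** We show that, with probability at least $1-\delta/2-o(1)$, either $\Phi_3=1$ or
$$|r_j^\top\beta|\le C\sqrt{k\psi\Lambda}/n.\tag{4.7}$$
By (2.2) with $s=1$, we have $|r_j^\top\beta|\le\|r_j\|_\infty\sqrt k\|\beta\|\le C\sqrt{k\psi\log p}/n$. This proves (4.7) when $k\le p^{1/4}$.

Suppose $k>p^{1/4}$. Then $\log p\le4\log n$, and $k\le\bar k$ for large $n$. Take $s=\lceil\min(k^2,p)/\log^6p\rceil$ and $S=S_{j,s}$. Since $\log\{(p\log p)/s\}\le9\Lambda$, inequality (2.2) gives
$$|r_j^\top\beta|\le C\sqrt{k/n}\,\big(\sqrt\Lambda\,\|\beta\|+\sqrt{\log p}\,\|\beta_S\|\big).\tag{4.8}$$
Condition on $I_0\cup I_1$ and apply Lemma 3 on $I_2$. Either $\Phi_3$ rejects with conditional probability at least $1-\delta/2$, or
$$\|P_S\hat\Omega\theta\|^2\le C\sqrt s\,(\log p)/n_1\le C\psi/(n\log p).$$

Consider the second case, and let $\mathcal S$ be the support of $\beta$. The inequality $|\tanh x-x|\le|x|^3/3$ gives $\|2\theta-\Sigma\beta\|\le C\|\beta\|^3$. On the event of Lemma 5,
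$$\|\beta_S\|\le\|(\beta-\hat\Omega\Sigma\beta)_{\mathcal S\cap S}\|+2\|P_S\hat\Omega\theta\|+C\|\beta\|^3\le C\sqrt{\frac{\psi}{n\log p}}.$$
Here we used $\|\beta\|^2\le Cn^{-\zeta}\log p$ to absorb the cubic term. Substituting into (4.8) proves (4.7).

**Step 3: The maximum test.** Write
$$y_i=X_i^\top\beta/2+\mathrm{Re}_i+\epsilon_i,\qquad\epsilon_i=y_i-\tanh(X_i^\top\beta/2).$$
Then $\mathbb E\|\mathrm{Re}\|^2\le Cn\|\beta\|^6$. Given the design, $\langle u_j,\epsilon\rangle/\|u_j\|$ has mean zero and variance at most one. So, outside a further event of probability $\delta/4$,
$$|W_j|\ge\frac{n_0(|\beta_j|-|r_j^\top\beta|)}{2\|u_j\|}-C\big(1+\sqrt n\|\beta\|^3\big).$$
We have $\|\beta\|^3\le C\psi/n\le C\sqrt{k\psi\Lambda}/n$ and $n_0/n\to1$. If the constant in (2.3) is large enough, Step 1 and (4.7) give
$$|W_j|\ge(1+\varepsilon/2)\sqrt{2\log p}-C>\sqrt{2\log(6p/\alpha)}$$
for large $n$. The total failure probability is at most $3\delta/4+o(1)$, uniformly in the parameters. ∎

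**Proof of Theorem 3.** The upper bounds follow from Proposition 1, Theorem 2 and $\omega_{jj}\le M$. If $k\le\sqrt p/\log p$, then $k\Lambda\asymp\psi$. Otherwise $\Lambda\asymp\log\log p$. So Theorem 1 gives the matching lower bound in (i). Part (ii) follows from Theorem 1(i) and $\sqrt{k\psi\Lambda}\le k\log p$.

The last inequality also gives sufficiency in (iii). For necessity, apply Theorem 1(ii) at $k'=\min(k,\lfloor\sqrt n\rfloor)$. Since $\sqrt p/k'\ge p^{\zeta/(2+2\zeta)}$, both distances are at least $ck'\log p/n$. This is $O(\sqrt{\log p/n})$ only if $k=O(\sqrt{n/\log p})$. ∎

**Proof of Corollary 1.** In the first case, Lemma 4 gives $\rho^*\le Cp^{1/4}/\sqrt n$. Theorem 1(iii), applied at sparsity $\lfloor n^{1-\varepsilon}\rfloor$ for arbitrarily small $\varepsilon>0$, gives the lower bound.

In the second case take $\Sigma=I$ and $\beta=tv$, where $v$ is the normalized indicator of a uniform $n$-subset. The Hermite expansion of the odd bounded function $\tanh$ gives
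$$\mathbb E\tanh(tv^\top X_1/2)\tanh(tv'^\top X_1/2)\le\langle v,v'\rangle.$$
By (4.2), $1+\chi^2\le\mathbb Ee^{n\langle v,v'\rangle}\le\exp(2n^2/p)\to1$, uniformly in $t$. ∎

## 5. PROOFS OF TECHNICAL LEMMAS

We begin with a moment inequality for posterior overlaps. Given data $\mathcal D$, a prime denotes a *replica*, that is, a conditionally independent draw of all latent variables from their posterior.

**Lemma 6.** *Let $\omega$ be latent and let $\mathcal D=(x_0,x_1,\dots,x_d)$. Suppose that, given $(\omega,x_0)$, the pairs $(U_i,x_i)$, $1\le i\le d$, are i.i.d. with a law depending only on $\omega$, where $U_i$ is real. Suppose also that $x_i$ has conditional density $f_\omega\ge c\phi$. Put*
$$F_{r,\omega}(x)=\mathbb E[U_1^r\mid\omega,x_1=x]\,f_\omega(x),\qquad K_r=\int F_{r,\omega}F_{r,\omega'}/\phi.$$
*Let $q\ge1$ be an integer such that $\int F_{r,\omega}^2/\phi$ has a finite $q$-th moment for each $r\le q$. Then*
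$$\mathbb E\langle U,U'\rangle^q\le C(q,c)\,\mathbb E\max_{1\le r\le q}(d|K_r|)^{q/r}.$$

**Proof of Lemma 6.** Expand the $q$-th power. A term with distinct indices $i_1,\dots,i_t$ of multiplicities $r_1,\dots,r_t$ has expectation $\mathbb E(\mathbb E[\prod_bU_{i_b}^{r_b}\mid\mathcal D])^2$. Let $\mathcal C$ be the data with $x_{i_1},\dots,x_{i_t}$ removed. By Bayes' formula this expectation equals
$$\mathbb E\int\frac{\big(\mathbb E[\prod_bF_{r_b,\omega}(z_b)\mid\mathcal C]\big)^2}{\mathbb E[\prod_bf_\omega(z_b)\mid\mathcal C]}\,dz_1\cdots dz_t.$$
The denominator is at least $c^t\prod_b\phi(z_b)$. After this replacement, Jensen's inequality at each fixed $z$ lets us replace $\mathcal C$ by $\mathcal D$ in the numerator. The term is thus at most $c^{-t}\mathbb E\prod_bK_{r_b}$.

Each partition of the $q$ positions into $t$ blocks accounts for at most $d^t$ terms. Since $\sum_br_b=q$, we have $\prod_b(d|K_{r_b}|)\le\max_r(d|K_r|)^{q/r}$. Summing over partitions completes the proof. ∎

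**Proof of Lemma 1.**

**Step 1: Reduction to one chain.** Each comparison adds the vectors $\mu v_L^h$ to the last row one at a time, with $h\ne J$ in the first comparison. It suffices to bound the cost of one addition by $n^{-\zeta/2+o(1)}$, since $N=n^{o(1)}$.

By convexity of total variation, we may condition on $J$ and on the cells, signs, marks and factors of all chains other than $h$. The columns of those chains then have the same law before and after the addition, and are independent of the remaining columns. What remains is head $h$ and $d'\le d$ ordinary columns. These fall independently in each cell $(h,\ell)$ with probability $\pi'=\pi/\{1-(N-1)L\pi\}\le3\pi/2$.

Drop the superscript $h$, and condition on the last row $\xi$ of $G$. The addition changes $\xi$ to $\xi+\mu e_L$. The last entry of the head column is $\mathcal N(\xi_0,1)$ in both cases and is independent of the rest, so we delete it. Let $\mathcal D$ be the remaining data and $\mathsf P_\xi$ their law.

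Before the addition, $\|\xi\|_\infty\le\log n$ except with probability $O(e^{-\log^2n})$. By Pinsker's inequality and the triangle inequality, it is enough to prove
$$\mathrm{KL}(\mathsf P_\xi\|\mathsf P_0)\le n^{-\zeta+o(1)}\quad\text{if }\max_{\ell<L}|\xi_\ell|\le\log n\text{ and }|\xi_L|\le\mu_*+\log n.\tag{5.1}$$

We work under $\mathsf P_\xi$. For deterministic $\epsilon>0$, write $U\prec\epsilon$ if $\|U\|_{L^q}\le n^{o(1)}\epsilon$ for every fixed $q$, uniformly in $d'$ and $\xi$. Since $\mu_*^2\le\kappa\sqrt p$ and $\kappa\sqrt p\ge1$ for large $n$, we have $\xi_\ell^2\prec\kappa\sqrt p$.

Let $g_\ell\in\mathbb R^{n-1}$ be column $\ell$ of $G$ without its last entry, and put
$$R_\ell=(\langle g_\ell,g_\ell'\rangle+\xi_\ell^2)/m.$$
The chi-squared moment generating function gives $\mathbb Ee^{q\|g_\ell\|^2/m}\le e^{q\tau}$ for large $n$. The replica has the same marginal law as the original, so $e^{|R_\ell|}\prec1$.

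**Step 2: From factors to loadings.** Let $\ell\ge1$. Apply Lemma 6 to the ordinary columns, with $\omega=G$, with $U_j$ the $j$-th entry of $v_\ell$, and with $x_0$ the head column. An unassigned column is standard Gaussian, so $f_\omega\ge\phi/2$. With $g=(g_\ell,\xi_\ell)/\sqrt m$,
$$F_{r,\omega}(x)=\tfrac12\pi'm^{-r/2}\{\phi(x-g)+(-1)^r\phi(x+g)\}.$$
Hence $K_r=\pi'^2m^{-r}\sinh R_\ell$ for odd $r$, and $K_r=\pi'^2m^{-r}\cosh R_\ell$ for even $r$. It follows that
$$d'|K_1|\le3\pi|R_\ell|e^{|R_\ell|},\qquad(d'|K_r|)^{1/r}\le m^{-1/2}e^{|R_\ell|}\quad(r\ge2).$$
Lemma 6, for even $q$ and for $q=1$, now shows that
$$R_\ell\prec\epsilon\quad\Longrightarrow\quad\langle v_\ell,v_\ell'\rangle\prec\pi\epsilon+n^{-1/2}\ \text{ and }\ \mathbb E\langle v_\ell,v_\ell'\rangle\prec\pi\epsilon.\tag{5.2}$$

**Step 3: From loadings to factors.** We claim that, for $\epsilon\ge n^{-1/2}$,
$$\max_{b:\,|b-\ell|\le1}|\langle v_b,v_b'\rangle|\prec\epsilon\quad\Longrightarrow\quad R_\ell\prec\epsilon+\kappa\sqrt p/n.\tag{5.3}$$

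We may condition the prior on the event $\mathcal G=\{\max_b\|v_b\|^2\le2\}$, whose complement has probability at most $Le^{-cm}$. Indeed, the new joint law of the data, the latent variables and the replica has density $1_{\mathcal G}1_{\mathcal G'}/\{P(\mathcal G)P(\mathcal G\mid\mathcal D)\}$ with respect to the old one. So the two laws differ by at most $2P(\mathcal G^c)$ in total variation. All overlaps have polynomially bounded moments under both laws. By Cauchy–Schwarz, the bounds in (5.3) transfer between them.

Apply Lemma 6 to the first $n-1$ rows, with $\omega=V$, with $U_i=G_{i\ell}$, and with $x_0$ the last row. These rows have density $\phi_\Sigma$, where $\Sigma=I+\Delta$ and $\Delta=VTV^\top$. The matrix $\Delta$ has rank at most $L+1$ and satisfies $0\preceq\Delta\preceq I/2$. Therefore $\phi_\Sigma\ge(2/3)^{(L+1)/2}\phi$.

Put $z=VTe_\ell$. Given $V$ and the row $x$, the variable $G_{i\ell}$ is normal with mean $z^\top\Sigma^{-1}x$ and variance at most one. By (4.1), $|K_r|\le C_r$ for all $r$, and
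$$K_1=\det(I-\Delta'\Delta)^{-1/2}\,z^\top(I-\Delta'\Delta)^{-1}z'.$$
The identity $(I-\Delta'\Delta)^{-1}=I+\Delta'(I-\Delta\Delta')^{-1}\Delta$ gives
$$|K_1|\le C\big(|\langle z,z'\rangle|+\|V'^\top z\|\,\|V^\top z'\|\big).$$

For even $q$ and any indices $b,b'$, Cauchy–Schwarz gives
$$\mathbb E\langle v_b,v_{b'}'\rangle^q=\mathbb E\big\langle\mathbb E[v_b^{\otimes q}\mid\mathcal D],\mathbb E[v_{b'}^{\otimes q}\mid\mathcal D]\big\rangle\le\big\{\mathbb E\langle v_b,v_b'\rangle^q\,\mathbb E\langle v_{b'},v_{b'}'\rangle^q\big\}^{1/2}.$$
Because $T$ is tridiagonal, $z$ involves only the $v_b$ with $|b-\ell|\le1$. Hence $\langle z,z'\rangle\prec\epsilon$, while $\|V'^\top z\|\prec\sqrt\epsilon$ and $\|V^\top z'\|\prec\sqrt\epsilon$. So $K_1\prec\epsilon$. Lemma 6 yields $\langle g_\ell,g_\ell'\rangle\prec n\epsilon+\sqrt n$, which proves (5.3).

**Step 4: Iteration along the chain.** We have $\langle v_\ell,v_\ell'\rangle\prec1$ for all $\ell$, and $\pi\kappa\sqrt p/n\prec n^{-1/2}$. Induction on $t$, using (5.3) and then (5.2), gives
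$$\langle v_\ell,v_\ell'\rangle\prec\pi^t+n^{-1/2}\qquad\text{for all }\ell\ge t.$$
Our choice of $L$ ensures $\pi^{L-1}\prec n^{-1/2}$. One more application of (5.3) and (5.2) gives
$$\mathbb E\langle v_L,v_L'\rangle\prec\pi\big(n^{-1/2}+\kappa\sqrt p/n\big).$$
For $1\le\ell<L$, the bound $R_\ell\prec1$ and (5.2) give $\mathbb E\langle v_\ell,v_\ell'\rangle\prec\pi$.

The first $n-1$ rows have the same law under $\mathsf P_\xi$ and $\mathsf P_0$. Given these rows, let $F$ be the density of the last row under $\mathsf P_\xi$ with respect to the standard Gaussian law. Then $\nabla\log F=\mathbb E[\sum_{\ell\ge1}\xi_\ell v_\ell\mid\mathcal D]$. The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that $\int(F\log F)\phi\le\frac12\int\|\nabla\log F\|^2F\phi$. Therefore
$$\mathrm{KL}(\mathsf P_\xi\|\mathsf P_0)\le\frac L2\sum_{\ell=1}^L\xi_\ell^2\,\mathbb E\langle v_\ell,v_\ell'\rangle\prec\pi+\kappa\sqrt{n/p}+\kappa^2\prec n^{-\zeta}.$$
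This is (5.1). ∎

**Proof of Lemma 2.** Condition on all the $G^h$. Let $g_\ell^h$ be the first $n-1$ entries of column $\ell$ of $G^h$. Let $\xi_\ell^h$ be the last entry of that column plus $\mu1\{\ell=L\}$. With probability tending to one, for all indices,
$$\|g_\ell^h\|^2\le n/4,\qquad|\xi_\ell^h|\le\sqrt m,\qquad|\langle g_\ell^h,g_{\ell'}^{h'}\rangle|\le m\quad(h\ne h').$$
We work on this event. The head columns are independent of the ordinary columns and have the same law under both hypotheses, so we discard them.

In this proof, densities, integrals and $L^3$ norms refer to standard Gaussian measure. Put $\mathsf e_u(x)=\exp(\langle u,x\rangle-\|u\|^2/2)$. Then $\int\mathsf e_u\mathsf e_{u'}=e^{\langle u,u'\rangle}$ and $\|\mathsf e_u\|_{L^3}=e^{\|u\|^2}$.

Under $\mathcal L(\mu\bar v)$, the ordinary columns are i.i.d. with density
$$f=1-NL\pi+\frac\pi2\sum_{h,\ell}\sum_{s=\pm1}\mathsf e_{s(g_\ell^h,\,\xi_\ell^h)/\sqrt m}.$$
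Thus $f\ge1/2$ and $\|f-1\|_{L^3}\le CN\pi e^{\tau/4}$. Under $\mathcal L(\mu\bar v+\mu w)$ and given $J=h$, they are i.i.d. with density $f+F_h$. Here, for $(x,z)\in\mathbb R^{n-1}\times\mathbb R$,
$$F_h(x,z)=\frac\pi2\sum_{\ell=1}^L\sum_{s=\pm1}\mathsf e_{g_\ell^h/\sqrt m}(sx)\,\Psi_\ell^h(sz),\qquad\Psi_\ell^h=\mathbb E\,\mathsf e_{\xi_\ell^h/\sqrt m+\vartheta_\ell}-\mathsf e_{\xi_\ell^h/\sqrt m},$$
where $\vartheta_\ell=\mu a_\ell(b/\kappa-1)/\sqrt m$ and $b\sim\mathrm{Bernoulli}(\kappa)$.

Let $\sigma=\mu_*/(\kappa\sqrt m)$, so that $5\sigma^2=c_0\log(1+\sqrt p/k)$. Then $\mathbb E\vartheta_\ell=0$, $|\vartheta_\ell|\le\sigma$ and $\mathbb E\vartheta_\ell^2\le\kappa\sigma^2$. In one dimension, $\partial_u^2\mathsf e_u(z)=\{(z-u)^2-1\}\mathsf e_u(z)$ has $L^3$ norm at most $Ce^{2u^2}$. Taylor's formula gives
$$\pi\|\Psi_\ell^h\|_{L^3}\le C\pi\kappa\sigma^2e^{4\sigma^2}\le C\frac kp(e^{5\sigma^2}-1)\le\frac{Cc_0}{\sqrt p}.$$

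Consequently $\|F_h\|_{L^3}\le Ce^{\tau/4}/\sqrt p$, and
$$\int F_h^2\le\frac{Ce^{\tau/4}}p,\qquad\Big|\int F_hF_{h'}\Big|\le\frac{Cc_0^2}p\quad(h\ne h').$$
By Hölder's inequality, inserting the weight $1/f$ changes each of these integrals by at most
$$2\|F_h\|_{L^3}\|F_{h'}\|_{L^3}\|f-1\|_{L^3}\le CN\pi e^{3\tau/4}/p=o(1/p).$$
Since $\int F_h=0$, the conditional chi-squared divergence satisfies
$$1+\chi^2=\frac1{N^2}\sum_{h,h'}\Big(1+\int\frac{F_hF_{h'}}f\Big)^d\le e^{Cc_0^2+o(1)}+\frac{\exp\{C(\log p)^{1/4}\}}N.$$
The last term tends to zero by the choice of $N$. The bound $\mathrm{TV}\le\sqrt{\chi^2}$ completes the proof. ∎

**Proof of Lemma 3.** The vectors $y_iBX_i$ have mean $B\theta$ and second moment matrix $B\Sigma B^\top$. This matrix has norm at most $M^3$ and rank at most $s$. Put $z=|I|\,\|B\theta\|^2$, and divide the numerator and denominator of $Q$ by $|I|$. The numerator then has mean at least $z/2$. By the variance formula for U-statistics, its variance is at most $C(z+s)$. The denominator has second moment at most $Cs$. Chebyshev's and Markov's inequalities give the result. ∎

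**Proof of Lemma 4.** Let $b=\min(\|\beta\|,1)$, and let $\mathcal S$ be the support of $\beta$. Cauchy–Schwarz gives $\|\theta\|\le Cb$. For $U=X_1^\top\beta/\|\beta\|$, the Paley–Zygmund inequality gives $P(|U|\ge c)\ge c$. Hence
$$\|\theta_{\mathcal S}\|\ge\beta^\top\theta/\|\beta\|=\mathbb E\big[|U|\tanh(\|\beta\||U|/2)\big]\ge c_2b,$$
where $c_2$ depends only on $M$.

For a large constant $C_0=C_0(M)\ge1$, let $s=s_t$ be the smallest grid value that is at least $\min(C_0k^2,p)$, and let $S=S_t$. Then $s\le2\min(C_0k^2,p)$, $t\le\log_2(2p/s)$ and $\sqrt s\log(ep/s)\le C\psi$. By Lemma 3, applied conditionally on the first half of the sample, it suffices to show that $\|\theta_S\|\ge c_2b/2$ with probability at least $1-\delta/2$. This is immediate if $s=p$, so assume $C_0k^2\le s<p$.

Put $\eta=\hat\theta-\theta$. Each coordinate of $\sqrt n\,\eta$ is sub-Gaussian. By Markov's inequality, with probability at least $1-\delta/2$,
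$$\sum_l\exp(n\eta_l^2/C)\le8p/\delta,\qquad\|\eta_{\mathcal S}\|^2\le C_\delta k/n.$$
On this event, every $l\notin S$ satisfies
$$|\hat\theta_l|\le|\theta|_{(\lceil s/2\rceil)}+|\eta|_{(\lceil s/2\rceil)}\le Cb/\sqrt s+C_\delta\sqrt{\log(ep/s)/n}.$$
Therefore $\|\theta_{\mathcal S\setminus S}\|\le Cb/\sqrt{C_0}+C_\delta\sqrt{\psi/n}$. This is at most $c_2b/2$ when $C_0$ and the constant in the lemma are large enough. ∎

**Proof of Lemma 5.** We have $\|\hat\Omega\|\le M^{-1}\sum_{t\ge0}\varrho^t=M$. Since $\|I-\Sigma/M\|\le\varrho$, the matrix $B_{t-1}(I-\Sigma/M)$ is feasible at step $t$. Thus $E_t=B_t-B_{t-1}(I-\Sigma/M)$ satisfies
$$\|E_t\|_{\rm sp}\le2\|B_{t-1}(\hat\Sigma_t-\Sigma)\|_{\rm sp}.$$

The matrix $B_{t-1}$ is independent of $\hat\Sigma_t$. Take a $1/4$-net of the unit sphere on each support, which gives at most $(9p)^{2\bar k}$ pairs of vectors. Bernstein's inequality and a union bound show that, with probability at least $1-2/p$,
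$$\|E_t\|_{\rm sp}\le C\varrho^{t-1}\sqrt{\frac{\bar k\log p}{\lfloor n_1/t_*\rfloor}}\le C\varrho^{t-1}\frac{\sqrt{t_*}}{\log p}.$$
Summing the definition of $E_t$ gives $\hat\Omega\Sigma-I=-B_{t_*}+\sum_{t=1}^{t_*}E_t$. Since $\|B_{t_*}\|\le\varrho^{t_*}\le1/\log p$, the stated bound holds with probability at least $1-2t_*/p$. ∎
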